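# Recursive Identification of Finite-Memory Linear Systems with Non-Gaussian Input and Colored Measurement Noise of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A channel is often known only through noisy records of the signals that enter and leave it. For a channel of memory at most $\ell$, the model is

$$v_n=\sum_{j=0}^{\ell-1}\phi_j u_{n-j},\qquad u'_n=u_n+\epsilon_n,\qquad v'_n=v_n+\delta_n. \tag{1}$$

The vector $\phi\in E^\ell$ is to be estimated sequentially from $u'$ and $v'$.

Holmes (Ref. 1) studied this problem for white noises that are independent of each other and of the input. He assumed fourth moments, and also that each input block has a fixed positive definite covariance $R$ conditionally on the current estimate. His main theorem shows that the gradient recursion converges in mean square to the biased limit $(R+\sigma_\epsilon^2I)^{-1}R\phi$. A corrected recursion reaches $\phi$, but it needs the value of $\sigma_\epsilon^2$.

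Later work, surveyed in Ref. 2, avoids that requirement in two main ways.

- **Second-order methods** impose structure, such as whiteness, on the noise. References 3–5 give identifiability conditions, recursive algorithms and finite-sample bounds. With unrestricted noise spectra, second moments generally do not determine the system (Ref. 6).
- **Cumulant methods** (Refs. 7–9) allow colored noise, and are the closest dynamic results to ours. They choose an order, usually three or four, and require the moments of that order to exist and an input cumulant of that order not to vanish.

For a static gain and independent observations, no order has to be chosen. Reiersøl (Ref. 10) characterized identifiability, and Neyman and Wolfowitz (Refs. 11, 12) gave consistent estimates. Ben-Moshe (Ref. 13) treated several regressors by differentiating the logarithm of the characteristic function, a device also used by Yeredor (Ref. 14) for source separation. We borrow that device, Wolfowitz's minimum distance principle, and the difference method of Darmois and Skitovich (Ref. 15).

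This article proves three results for the dynamic problem with stationary signals.

1. **One recursion converges to $\phi$ while knowing only $\ell$** (Theorem 1). The noises must be independent of the input, and independent of each other apart from a jointly Gaussian part. Their color and distribution are otherwise arbitrary. The output must satisfy a non-Gaussianity condition, which for mixing data says only that $\phi\ne0$ and $u$ is not Gaussian. Zero means and ergodicity give almost sure convergence. Moments of some order above two and a polynomial mixing rate give mean square error $O(1/n)$, for suitable gains.
2. **A second procedure needs no moments** (Theorem 2). For mutually independent input and noises, ergodic measurements and a persistently exciting input, it converges whenever the law of the measurements determines $\phi$.
3. **The systems compatible with the measurements are found exactly** (Theorem 3), for mutually independent input and noises, a nonzero system, and a nonzero input whose measurement is integrable and has no spectral lines. This shows that Gaussian inputs cannot be added to Theorem 1.

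To our knowledge, no earlier recursion is consistent for every non-Gaussian mixing input in colored noise of unknown law. Section 6 shows that no method based on moments of bounded order can be.

## 2. Development of the First Algorithm

A *filter* is a real Laurent polynomial $f=\sum f_jz^j$, acting by $(fw)_n=\sum f_jw_{n-j}$. Vectors in $E^\ell$ are regarded as filters, so that $v=\phi u$. Put $\psi_w(f)=E\exp\{i(fw)_0\}$. Gaussian variables and processes may be degenerate. The norm of a matrix is its Frobenius norm.

For filters $p,q$, define

$$\xi_n=(u'_n,\dots,u'_{n-\ell+1},v'_n),\qquad \chi_n(p,q)=\exp\{i(pu'+qv')_n\},$$

$$\psi(p,q)=E[\chi_0(p,q)],\qquad \mathbf m(p,q)=E[\xi_0\chi_0(p,q)].$$

The algorithm is built on the row vector

$$\mathbf T(p,q)=\mathbf m(p,q)\psi(p,0)\psi(0,q)-\psi(p,q)\big[\mathbf m(p,0)\psi(0,q)+\psi(p,0)\mathbf m(0,q)\big]. \tag{2}$$

This measures the failure of $\mathbf m/\psi$ to be additive in $p$ and $q$. We shall see that the noises affect it only through a scalar factor.

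Fix a list $(p_k,q_k)$, $k\ge1$, containing every pair of filters with rational coefficients. Repetitions are allowed, and we arrange that the $k$th pair is supported in $[-k,k]$. Let $[A\ \ \mathbf b]$ be the matrix with rows

$$2^{-k}\operatorname{Re}\mathbf T(p_k,q_k),\qquad 2^{-k}\operatorname{Im}\mathbf T(p_k,q_k),\qquad k=1,2,\dots$$

Here $A$ has $\ell$ columns and $\mathbf b$ is the last column.

The $k$th pair involves six expectations in Eq. (2). Each has the form $E[Y_0]$ for an observable stationary sequence $Y$. Put $n_k=2^k+\ell$, and estimate each one by $\hat Y_n=0$ for $n<n_k$ and

$$\hat Y_n=\hat Y_{n-1}+\frac{Y_{n-k}-\hat Y_{n-1}}{n}=\frac1n\sum_{j=n_k}^{n}Y_{j-k},\qquad n\ge n_k. \tag{3}$$

Only the measurements at times $1,\dots,n$ are used. Substituting these averages in Eq. (2) gives a matrix $[A_n\ \ \mathbf b_n]$ with at most $2\log_2n$ nonzero rows.

Let $\Pi_n$ be the projection on the ball of radius $\rho_n=\log(n+2)$ about the origin. Starting from $x^0=0$, define

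$$x^{n}=\Pi_n\left[x^{n-1}-a_n\frac{A_n^T(A_nx^{n-1}-\mathbf b_n)}{1+\|A_n\|^2}\right]. \tag{4}$$

The storage and the number of operations at time $n$ are $O((\ell+\log n)\log n)$.

## 3. The Estimate Error

**Theorem 1.** Suppose that the following conditions hold.

(a) $0\le a_n\le1$ and $\sum a_n=\infty$.

(b) The processes $u,\epsilon,\delta$ are jointly strictly stationary, integrable and of mean zero, and $(u',v')$ is ergodic.

(c) The input is independent of $(\epsilon,\delta)$. The pair $(\epsilon,\delta)$ is a sum of three independent, stationary, zero-mean processes: one with second component zero, one with first component zero, and one Gaussian.

(d) For every nonzero $h\in E^\ell$, the process $hv$ is not Gaussian.

Then $x^n\to\phi$ almost surely. Suppose in addition that

(e) $(u',v')$ has finite moments of some order $\nu>2$, and its strong mixing coefficients satisfy $\alpha(j)=O(j^{-\tau})$ for some $\tau>\nu/(\nu-2)$.

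Then $x^n\to\phi$ in mean square. If also $na_n\to\infty$, then

$$E\|x^n-\phi\|^2=O(1/n),$$

with a constant depending on the model and the gains. Under (b), (c) and (e), Condition (d) is equivalent to: $\phi\ne0$ and $u$ is not Gaussian.

Mutually independent noises are the case of (c) in which the Gaussian term is zero.

We use the following fact twice. *If the logarithm of a characteristic function is a polynomial of degree at most two near the origin, then the law is normal.* Indeed, Hermitian symmetry and the bound by one force the polynomial to be $ict-c't^2$, with $c$ real and $c'\ge0$. The law then has the moments of a normal law, and these determine it.

**Lemma 1.** Under (b) and (c), $A\phi=\mathbf b$. Moreover, if $h\in E^\ell$ and $Ah=0$, then $hv$ is Gaussian.

*Proof.* Define $\psi_W$, $\mathbf m_W$ and $\mathbf T_W$ as above for any integrable, zero-mean, stationary pair $W$ in place of $(u',v')$. Put

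$$\Psi_W(p,q)=\psi_W(p,q)\psi_W(p,0)\psi_W(0,q).$$

For independent $W$ and $W'$,

$$\psi_{W+W'}=\psi_W\psi_{W'},\qquad \mathbf m_{W+W'}=\mathbf m_W\psi_{W'}+\psi_W\mathbf m_{W'}.$$

Each term of Eq. (2) is $\pm\Psi$ with one factor $\psi$ replaced by $\mathbf m$. Hence

$$\mathbf T_{W+W'}=\mathbf T_W\Psi_{W'}+\Psi_W\mathbf T_{W'}.$$

If the second component of $W$ is zero, then $\psi_W$ and $\mathbf m_W$ do not depend on $q$, while $\psi_W(0,q)=1$ and $\mathbf m_W(0,q)=0$. Thus $\mathbf T_W=0$. The same holds if the first component is zero. If $W$ is Gaussian, then $\mathbf m_W/\psi_W$ is linear in $(p,q)$, and again $\mathbf T_W=0$. Condition (c) therefore gives

$$\mathbf T=\Psi_{(\epsilon,\delta)}\,\mathbf T_{(u,v)}. \tag{5}$$

The noise-free version of $\xi_0$ is orthogonal to $(\phi,-1)$. Hence so is $\mathbf T$, which proves $A\phi=\mathbf b$.

Now let $Ah=0$. The vector $\mathbf T$ is continuous on every finite-dimensional space of filter pairs, so $\mathbf T(p,q)\cdot(h,0)=0$ for all $p,q$. Put $w=hu$ and, where the denominator is nonzero,

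$$\mu(f)=\frac{E[w_0\exp\{i(fu)_0\}]}{\psi_u(f)}.$$

Take $(p,q)=(sf\phi,tf)$ with $f$ fixed and $s,t$ small and real. All characteristic functions involved are then nonzero, and Eq. (5) gives

$$\mu((s+t)f\phi)=\mu(sf\phi)+\mu(tf\phi).$$

By continuity, $t\mapsto\mu(tf\phi)$ is linear near zero. This holds for every filter $f$.

Fix $f$, and put $g=f\phi$ and $c=fh\phi$. Then $(cu)_0=\sum_jg_jw_{-j}$, so stationarity gives

$$\frac{d}{dt}\log\psi_u(tc)=i\sum_j g_j\,\mu(tz^{-j}c).$$

Each $z^{-j}c$ is a multiple of $\phi$. The right side is therefore linear in $t$ near zero, and $(cu)_0=(fhv)_0$ is normal. Since $f$ was arbitrary, $hv$ is a Gaussian process. ∎

*Proof of Theorem 1.* Below, $C$ denotes constants that do not depend on $k$ or $n$.

**The estimated matrix.** Put

$$L_n=\frac1n\sum_{j=\ell}^n\|\xi_j\|,\qquad L=E\|\xi_0\|.$$

Every estimate of a value of $\psi$ has modulus at most one, and every estimate of a value of $\mathbf m$ has norm at most $L_n$. Thus the estimate of $\mathbf T(p_k,q_k)$ has norm at most $3L_n$, and $\|A_n\|\le3L_n$.

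By the ergodic theorem, $L_n\to L$ and each row of $[A_n\ \ \mathbf b_n]$ converges, almost surely. Dominated convergence over $k$ then gives $\|A_n-A\|+\|\mathbf b_n-\mathbf b\|\to0$. By Lemma 1,

$$r_n:=\mathbf b_n-A_n\phi\longrightarrow0\quad\text{almost surely.}$$

By Lemma 1 and (d), $A$ is injective. Choose $k_0$ so that its first $2k_0$ rows have least singular value $2\sigma>0$. Let $G_n$ be the event that $L_n\le L+1$ and that the first $2k_0$ rows of $A_n-A$ form a matrix of norm at most $\sigma$. Almost surely, $G_n$ holds for all large $n$.

The eigenvalues of $A_n^TA_n/(1+\|A_n\|^2)$ always lie in $[0,1]$. On $G_n$ they are at least

$$\kappa=\frac{\sigma^2}{1+9(L+1)^2}\in(0,1).$$

**Almost sure convergence.** Put $d_n=\|x^n-\phi\|$, and take $n$ so large that $\rho_n\ge\|\phi\|$. Then $\Pi_n$ does not increase the distance to $\phi$, and $d_{n-1}\le2\rho_n$. Equation (4) yields

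$$d_n\le(1-\kappa a_n)d_{n-1}+a_n\eta_n,\qquad \eta_n=\|r_n\|+2\rho_n1_{G_n^c}. \tag{6}$$

Almost surely $\eta_n\to0$. For any $\eta>0$, therefore, we eventually have

$$(d_n-\eta/\kappa)_+\le(1-\kappa a_n)(d_{n-1}-\eta/\kappa)_+.$$

Condition (a) now gives $d_n\to0$.

**The size of $\eta_n$ under (e).** We use two published inequalities.

- Davydov (Ref. 16): two real variables $X,X'$, measurable with respect to parts of the process separated by $j$ steps, have covariance at most $C\alpha(j)^{1-2/\nu}\|X\|_\nu\|X'\|_\nu$ in absolute value.
- Yokoyama (Ref. 17): let $2<r<\nu$. If a real, stationary, zero-mean sequence has a finite $\nu$th moment and $\sum_j(j+1)^{r/2-1}\alpha(j)^{1-r/\nu}<\infty$, then its partial sums satisfy $E|S_n|^r=O(n^{r/2})$.

A summand in Eq. (3) depends on at most $2k+\ell$ consecutive measurements, and its $\nu$th moment is bounded uniformly in $k$. By Davydov's inequality and (e), $\hat Y_n$ has variance at most $C(k+\ell)/n$. Its bias is at most $C\min(1,n_k/n)$. Its error in $L^2$ is therefore at most $C(n_k/n)^{1/2}$.

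For the terms of Eq. (2), write $\psi_1,\psi_2$ for the two scalar factors and use

$$\|\hat{\mathbf m}\hat\psi_1\hat\psi_2-\mathbf m\psi_1\psi_2\|\le\|\hat{\mathbf m}-\mathbf m\|+L|\hat\psi_1-\psi_1|+L|\hat\psi_2-\psi_2|.$$

Minkowski's inequality then gives

$$(E\|r_n\|^2)^{1/2}\le C\sum_k2^{-k}(n_k/n)^{1/2}\le Cn^{-1/2}.$$

The event $G_n$ holds whenever finitely many averages lie within a fixed distance of their limits. These are $L_n$ and the averages with $k\le k_0$. Each has bias $O(1/n)$, and each is formed from a sequence with mixing coefficients $O(j^{-\tau})$.

Since $\tau(1-2/\nu)>1$, Yokoyama's condition holds for some $r>2$. Markov's inequality gives $P(G_n^c)=O(n^{-r/2})$. As $\rho_n$ grows only logarithmically, we conclude that

$$(E\eta_n^2)^{1/2}\le Cn^{-1/2}.$$

**Mean square convergence.** Put $e_n=(Ed_n^2)^{1/2}$. Equation (6) gives, for large $n$,

$$e_n\le(1-\kappa a_n)e_{n-1}+Ca_nn^{-1/2}. \tag{7}$$

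Thus $e_n\to0$, by the argument used for $d_n$.

If $na_n\to\infty$, choose $N\ge2$ so that Eq. (7) and $1/n\le\kappa a_n/2$ hold for $n>N$. Choose $B\ge2C/\kappa$ with $e_N\le BN^{-1/2}$. Since $(n-1)^{-1/2}\le n^{-1/2}(1+1/n)$, induction gives

$$e_n\le n^{-1/2}\big[B+B/n-B\kappa a_n+Ca_n\big]\le Bn^{-1/2}.$$

The last assertion of the theorem follows from Lemma 2 below. ∎

Call an integrable stationary process $w$ *line-free* if

$$N^{-1}\sum_{n=1}^N\lambda^nw_{-n}\to0\quad\text{in }L^1,\qquad\text{for every }|\lambda|=1.$$

A zero-mean process whose covariances tend to zero is line-free. An independent zero-mean summand of a line-free process is a conditional expectation of it, and so is line-free too. In particular, (b), (c) and (e) make $u'$, and hence $u$, line-free. The spectral measure of a line-free Gaussian process has no atoms.

**Lemma 2.** If $u$ is line-free and $gu$ is Gaussian for some nonzero filter $g$, then $u$ is Gaussian.

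*Proof.* Let $\mathcal H$ be the closure in probability of the complex linear span of the variables $(gu)_n$. The real and imaginary parts of its elements are jointly Gaussian. Up to a constant and a shift, $g$ is a product of factors $1-\lambda z$ with $\lambda\ne0$, and we remove these one at a time.

Suppose that $w$ is a complex linear combination of finitely many shifts of $u$, and that $(1-\lambda z)w$ has its values in $\mathcal H$. Telescoping shows that

$$w_n-\lambda^jw_{n-j}\in\mathcal H\qquad\text{for every integer }j.$$

If $|\lambda|\ne1$, let $j\to\pm\infty$ so that $\lambda^j\to0$. If $|\lambda|=1$, average over $1\le j\le N$ and use that $u$ is line-free. In either case $w_n\in\mathcal H$. After all factors are removed, $u_n\in\mathcal H$ for every $n$. ∎

## 4. Second Algorithm

The first algorithm needs finite means, and it does not cover Gaussian inputs, even when they permit identification. We now remove both restrictions, at the cost of a procedure that is not recursive.

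In this section and the next, a *model* consists of a vector in $E^\ell$ and three mutually independent, strictly stationary processes, related as in Eq. (1). No moments are assumed. In every model,

$$\psi(p,q)=\psi_u(p+q\phi)\,\psi_\epsilon(p)\,\psi_\delta(q). \tag{8}$$

Prior knowledge, if any, is described by a class $\mathcal N$ of pairs of noise laws. We require $\mathcal N$ to be weakly closed and unchanged when constants are added to the noises. Examples are the class of all pairs and the class of pairs of i.i.d. sequences.

Let $P$ be the law of $(u',v')$. Call $x\in E^\ell$ *compatible* if some model with system $x$ and noises in $\mathcal N$ produces $P$. Write $\mathcal C_{\mathcal N}$ for the set of compatible vectors.

Let $d$ metrize weak convergence of laws on $(E^2)^{\mathbb Z}$. Let $P_n$ be the law of the periodic extension of the first $n$ measurements, with a uniformly random time origin. Among all pairs (system, measurement law) arising from models with noises in $\mathcal N$, fix a dense sequence $(x_j,Q_j)$. Define $y^n=x_j$, where $j$ is the first index such that

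$$d(P_n,Q_j)<\inf_kd(P_n,Q_k)+1/n. \tag{9}$$

**Theorem 2.** Suppose that the true model has noises in $\mathcal N$ and that $P$ is ergodic. Suppose also that $(hv)_0$ is not almost surely constant for any nonzero $h\in E^\ell$. Then, almost surely, $y^n$ is bounded and all its limit points lie in $\mathcal C_{\mathcal N}$. In particular, $y^n\to\phi$ almost surely whenever $\mathcal C_{\mathcal N}=\{\phi\}$.

*Proof.* By the ergodic theorem, $P_n\to P$ almost surely. Fix such a realization. The law selected in Eq. (9) is within $2d(P_n,P)+1/n$ of $P$. Hence there are models $(y^n,u^n,\epsilon^n,\delta^n)$, with noises in $\mathcal N$, whose measurements $(U^n,V^n)$ converge in law to $(u',v')$.

If sums of two independent variables form a tight family, then either summand is tight after its median is subtracted. To see this, note that the modulus of its characteristic function dominates that of the sum. Its symmetrization is therefore tight, and the symmetrization inequality applies.

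By moving constants into the noises, we may give $u_0^n$ median zero. Then $u^n_0$ and $\epsilon_0^n$ are tight.

*Finite limit points.* Suppose that $y^n\to x$ along a subsequence. Then $\delta^n_0=V^n_0-(y^nu^n)_0$ is tight as well. By stationarity, the three processes are tight in the product topology. Along a further subsequence they converge in law to independent stationary processes, with noises in $\mathcal N$. Together with $x$, these produce $P$, so $x\in\mathcal C_{\mathcal N}$.

*Boundedness.* Suppose that $\|y^n\|\to\infty$ along a subsequence. We may assume that $h^n=y^n/\|y^n\|\to h\ne0$.

The variable $(y^nu^n)_0$ is an independent summand of $V_0^n$, so it is tight after centering. Thus there are constants $c_n$ such that $(h^nu^n)_j-c_n\to0$ in probability for each $j$. Coordinatewise, $h^nU^n$ therefore differs from $h^n\epsilon^n+c_n$ by terms tending to zero in probability. The latter process is independent of $V^n$. In the limit, $hu'$ is independent of $v'$.

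It follows that

$$\psi(th\phi,-th)=\psi(th\phi,0)\,\psi(0,-th).$$

By Eq. (8), $|\psi_u(th\phi)|=1$ for all small $t$. Then $(hv)_0$ is almost surely constant, contrary to assumption. ∎

If $\mathcal C_{\mathcal N}$ has two elements, then two different systems produce the same measurement law, and no procedure can be consistent for both.

## 5. The Set of Compatible Systems

Let $\mathcal C$ be the compatible set when $\mathcal N$ contains all pairs of laws. In integrals, a filter $f$ stands for its frequency response $\sum f_je^{-ij\omega}$.

**Theorem 3.** Consider any model.

(i) If $x\in\mathcal C$, then $(\phi-x)v$ is Gaussian. Thus Condition (d) implies $\mathcal C=\{\phi\}$, without any moment assumption.

(ii) Suppose that $\phi\neq0$, that $u$ and $\epsilon$ are integrable with mean zero, that $u$ is not identically zero, and that $u'$ is line-free. If $u$ is not Gaussian, then $\mathcal C=\{\phi\}$. If $u$ is Gaussian with spectral measure $S$, then $x\in\mathcal C$ if and only if all of the following hold:

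- $x\ne0$;
- the ratio $H=\phi/x$ is positive $S$-almost everywhere and is $S$-integrable;
- the two expressions

$$\psi_\epsilon(p)\exp\Big\{\tfrac12\int|p|^2(H-1)\,dS\Big\},\qquad \psi_\delta(q)\exp\Big\{\tfrac12\int|q\phi|^2(H^{-1}-1)\,dS\Big\} \tag{10}$$

are characteristic functionals of processes.

*Proof.* (i) Let $(x,\tilde u,\tilde\epsilon,\tilde\delta)$ produce $P$, and apply Eq. (8) to both models. Near the origin of any finite-dimensional space of pairs $(p,q)$, we obtain

$$\log\psi_u(p+q\phi)=\log\psi_{\tilde u}(p+qx)+F_1(p)+F_2(q) \tag{11}$$

for some functions $F_1$ and $F_2$.

Put $h=\phi-x$, fix a filter $f$, and let $c=fh\phi$. Consider the three directions

$$\theta_1=(c,0),\qquad\theta_2=(0,fh),\qquad\theta_3=(-f\phi x,\ f\phi).$$

Each increases $p+q\phi$ by $c$. They leave $q$, $p$ and $p+qx$ unchanged, respectively.

Take successive differences of Eq. (11) at the point $t\theta_1$, with increments $s\theta_1$, $s\theta_2$ and $s\theta_3$. The right side vanishes. Hence the continuous function $t\mapsto\log\psi_u(tc)$ has vanishing third differences near zero, and it is a polynomial of degree at most two there. Thus $(fhv)_0$ is normal for every $f$.

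(ii) The input is line-free, so the non-Gaussian case follows from (i) and Lemma 2.

Let $u$ be Gaussian. Then $S$ is nonzero and has no atoms. The stated conditions hold for $x=\phi$, so consider a compatible $x\ne\phi$. For small $p$ and $q$, Eq. (8) gives

$$\frac{\psi(p,q)}{\psi(p,0)\psi(0,q)}=\exp\Big\{-\int\bar p\,q\,\phi\,dS\Big\}. \tag{12}$$

If $x=0$, the left side equals one. This forces $\phi S=0$, which is impossible because $\phi$ has finitely many zeros. So $x\ne0$.

The processes $\tilde u$ and $\tilde\epsilon$ are independent summands of an integrable process, so they are integrable. After moving a constant into the noises, both have mean zero, and $\tilde u$ is line-free. Part (i), with the two models exchanged, shows that $(x-\phi)x\tilde u$ is Gaussian. By Lemma 2, $\tilde u$ is Gaussian, and its spectral measure $\tilde S$ has no atoms.

Comparing Eq. (12) for the two models gives $x\tilde S=\phi S$, that is, $\tilde S=HS$. So $H$ is positive almost everywhere and integrable. Finally, setting $q=0$ or $p=0$ in Eq. (8), and using $|x|^2H=|\phi|^2/H$, identifies the expressions (10) as $\psi_{\tilde\epsilon}$ and $\psi_{\tilde\delta}$.

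Conversely, assume the three conditions. Take $\tilde u$ Gaussian with spectral measure $HS$. Take $\tilde\epsilon$ and $\tilde\delta$, independent of $\tilde u$ and of each other, with the functionals (10). These functionals are shift invariant, so the noises are stationary. The identity

$$|p+qx|^2H-|p|^2(H-1)-|q\phi|^2(H^{-1}-1)=|p+q\phi|^2$$

shows that this model has the same functional (8) as the given one. ∎

**Corollary.** Assume the hypotheses of Theorem 3(ii).

1. Suppose that $u$ has a bounded spectral density, and that at least one noise has an independent white Gaussian summand of positive variance. Then $\mathcal C=\{\phi\}$ if and only if $u$ is not Gaussian.
2. If both noises are bounded, then $\mathcal C=\{\phi\}$ even when $u$ is Gaussian.

*Proof.* Only Gaussian inputs need attention.

For the first claim, take $H$ constant and close to one. Choose $H>1$ if the white summand belongs to $\epsilon$, and $H<1$ otherwise. One expression in (10) then removes part of that summand, and the other adds an independent Gaussian process. So $\phi/H\in\mathcal C$.

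For the second claim, let $x\ne\phi$ be compatible. Then $H\ne1$ almost everywhere.

Suppose that $\{H>1\}$ has positive $S$-measure. Approximating its indicator by cosine polynomials in $L^2((1+H)S)$ gives a filter $p$ with $\int|p|^2(H-1)\,dS>0$. By (10), the bounded variable $(p\epsilon)_0$ then has a nondegenerate independent normal summand, which is impossible.

Otherwise $H<1$ almost everywhere, and $q=1$ gives the same contradiction for $\delta_0$. ∎

The first claim shows that the non-Gaussianity condition of Theorem 1 cannot be dropped. The second, with Theorem 2, shows that the second algorithm succeeds in cases beyond the reach of the first.

## 6. An Example

Take the system used in Ref. 1, with $\ell=10$ and $\phi_j=e^{-j/2}$. Let $\epsilon$ be white Gaussian noise of variance one, and let $\delta=0$.

For $M\ge2$, let the input be i.i.d. with the $M$-point Gauss–Hermite law, whose first $2M-1$ moments are those of the standard normal law. For $M=3$, the input takes the values $0,\pm\sqrt3$ with probabilities $2/3,1/6,1/6$. The first algorithm of Ref. 1 converges to $\phi/2$.

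Compare a second model, with system $\tfrac23\phi$ and input $\sqrt{3/2}\,u$. Its input noise is white Gaussian of variance $1/2$. Its output noise is $\phi w/\sqrt3$, where $w$ is an independent standard white Gaussian process.

In both models the measured input has spectrum $2$, the cross spectrum is $\phi$, and the measured output has spectrum $|\phi|^2$. In both, all cumulants of orders $3$ through $2M-1$ vanish. The two measurement processes therefore have the same moments through order $2M-1$.

Since $M$ is arbitrary, any method whose limit depends only on moments of bounded order must fail on some model of this kind. All these models satisfy Conditions (b)–(e). The single recursion (4), with $a_n=n^{-3/4}$, identifies each of them with mean square error $O(1/n)$.

The same rate holds for an i.i.d. Student input with three degrees of freedom, which has no third moment. For an i.i.d. Cauchy input, Theorems 2 and 3(i) give almost sure convergence of the second algorithm.

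## 7. Conclusions

The corrected recursion of Ref. 1 needs white input noise of known variance. Under the independence condition (c), the recursion (4) needs neither property, provided that the output satisfies the non-Gaussianity condition (d). It converges almost surely for integrable, zero-mean, ergodic data. Under the moment and mixing condition (e), with $na_n\to\infty$, its mean square error is $O(1/n)$.

Gaussian inputs, which Ref. 1 allows, are not covered by this recursion. Theorem 3 shows that this loss is unavoidable when nothing is known about the noise. For mutually independent input and noises, ergodic measurements and persistent excitation, the second algorithm converges in every identifiable case.

Some limitations remain. The constant in Theorem 1 is not uniform over models, and no claim of efficiency is made. The second algorithm requires an infinite-dimensional minimization, and no rate is proved for it. Some cumulant methods also treat rational systems and certain correlated non-Gaussian noises, which are outside our assumptions.
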